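# Invertible residual blocks and the depth of their inverses

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual block $t\mapsto t-g(t)$ with a contractive two-layer network $g$ is invertible. Unrolling the fixed-point iteration approximates its inverse to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ layers and a bounded path norm. We study how many layers are needed when the width is unrestricted. For univariate $g$ from Barron's class we determine the answer up to a constant factor: with path norm $M$, the necessary and sufficient depth is of order $\log\frac{\log(1/\varepsilon)}{\log M}$. For a bounded norm this is $\Theta(\log\log(1/\varepsilon))$. In particular, the inverse of an arbitrarily small Barron perturbation of the identity need not be a finite composition of Barron maps.

We also show that this rate cannot hold uniformly in the dimension. There are ReLU blocks in dimension at most $1/\varepsilon$ whose inversion with a bounded norm requires $\Omega(\sqrt{\log(1/\varepsilon)})$ layers.

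## 1 Introduction

Many models in machine learning use a map together with its inverse. A normalizing flow evaluates densities in one direction and samples in the other, an encoder inverts a decoder, and an equilibrium layer [1] outputs the solution of a fixed-point equation. The simplest example is the invertible residual block $t\mapsto t-g(t)$, where $g$ is a contraction [4]. Its inverse is computed by iterating $t\leftarrow x+g(t)$, which amounts to a network with $O(\log(1/\varepsilon))$ layers.

This raises the following question: how deep must a network with controlled weights be in order to invert one shallow, well-conditioned block? Lee et al. [8] asked which natural transformations are compositions of Barron functions, and inversion is a basic case of their problem. Pareek and Risteski [16] asked how much larger than a generator its encoder must be, and our question concerns the encoder's depth. To our knowledge, it was not known whether a fixed number of layers always suffices, or whether the fixed-point iteration can be improved in general.

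We answer both questions in dimension one. Theorem 1 constructs a single block, arbitrarily close to the identity, whose inverse requires depth $\Omega(\log\log(1/\varepsilon))$. It allows any width, any biases, skip connections and any mixture of ReLU and sine neurons. Theorem 2 shows that depth $O(\log\log(1/\varepsilon))$ suffices for every univariate Barron block. This is the rate of Newton's method, but that method does not supply it, since the derivative of a Barron function is merely continuous. Theorem 3 states the resulting trade-off between depth, norm and accuracy. Theorem 4 shows that in growing dimension the fixed-point iteration can be improved at most quadratically.

**Related work.** Barron's class was introduced in [2]. Compositions of Barron maps were studied in [8], where one map is separated from two. The path norm appears in [13], and its infinite-width function spaces are developed in [6, 12]. Norm-based separations between one and two hidden layers are proved in [15, 17]; see also the recent preprint [19]. In [16], encoders of moderate size are constructed for strongly invertible generators by unrolling an iterative algorithm. In [9], implicit flows are separated from residual flows by means of large Lipschitz constants. That obstruction is absent here, because our maps and their inverses have Lipschitz constants arbitrarily close to one.

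Our proofs borrow several ideas. Theorem 1 combines Maurey's sampling argument (see [2]) with round elimination for pointer chasing [11, 14]. Its doubly exponential form resembles the size–depth trade-off for threshold circuits in [7]. Theorems 2 and 4 use Kashin's representation of a vector by uniformly small coefficients (see [10]). Theorem 4 also uses a localized form of the layer-by-layer Rademacher bound of [3].

## 2 Preliminaries and notations

We write $[P]=\{0,\dots,P-1\}$, $t_+=\max(t,0)$ and $\Delta_hf(x)=f(x+h)-f(x)$. The average over a finite list is denoted by $\operatorname{avg}$. Lipschitz constants refer to the $\ell_\infty$ norm. The letter $C$ denotes absolute constants that may change from line to line.

We use two standard facts about independent uniform signs $\xi_1,\dots,\xi_N$.

**(F1)** If $A\subset\mathbb R^N$ is bounded and $\gamma_1,\dots,\gamma_N$ are 1-Lipschitz, then [18, Lemma 26.9]
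$$\mathbb E\sup_{a\in A}\sum_i\xi_i\gamma_i(a_i)\le\mathbb E\sup_{a\in A}\sum_i\xi_ia_i .$$

**(F2)** Let $S_1,\dots,S_m$ be functions of the signs, each changing by at most $2a/N$ when one sign is flipped. Then
$$\mathbb E\max_iS_i\le\max_i\mathbb ES_i+a\sqrt{2\ln m/N}.$$
This is the bounded differences inequality combined with the sub-Gaussian maximal inequality [5].

Theorems 1, 2 and 4 are proved in the Appendix.

## 3 Feed-forward networks and residual blocks

Let $\mathcal A$ consist of the 1-Lipschitz activation functions
$$\pm t,\qquad \pm(t+b)_+,\qquad r^{-1}\sin(rt+b)\qquad(r>0,\ b\in\mathbb R).$$

**Definition 1.** Let $\mathcal N_0$ be the set of functions $x\mapsto w^\top x+b$ on $\mathbb R^n$ with $\|w\|_1\le1$. Let $\mathcal N_{L+1}$ be the pointwise closure of the set of finite sums
$$b+\sum_ia_i\,\sigma_i\circ f_i,\qquad a_i\ge0,\quad\sum_ia_i=1,\quad\sigma_i\in\mathcal A,\quad f_i\in\mathcal N_L .$$
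The *path norm at depth $L$* is $\Pi_L(f)=\inf\{M>0:f\in M\mathcal N_L\}$. We set
$$E_{L,M}(f)=\inf_{\Pi_L(\psi)\le M}\ \sup_{x\in[0,1]^n}|f(x)-\psi(x)| .$$

For a ReLU or sine network with $L$ hidden layers, $\Pi_L$ is at most the sum over all input–output paths of the absolute products of weights. For a scalar input it is therefore at most the product of the Frobenius norms of the weight matrices. Restricting to finite networks does not change $E_{L,M}$.

**Definition 2.** The *Barron constant* $\|g\|_B$ of $g:\mathbb R^n\to\mathbb R$ is the infimum of $\int\|\omega\|_1\,d\nu$ over nonnegative measures $\nu$ such that
$$g(x)=g(0)+\int\big(\cos(\omega^\top x+b)-\cos b\big)\,d\nu(\omega,b).$$

If $g(x)=\int\widehat g(\omega)e^{i\omega^\top x}d\omega$, then $\|g\|_B\le\int\|\omega\|_1|\widehat g(\omega)|\,d\omega$. The integral in Definition 2 is a mixture of sine neurons, so $\Pi_1(g)\le\|g\|_B$.

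The sets $\mathcal N_L$ are convex and symmetric, and $\sigma(a\,\cdot)/a\in\mathcal A$ whenever $\sigma\in\mathcal A$ and $a>0$. This gives three properties.

* **(P1)** $\Pi_L$ is a seminorm, does not increase with $L$, and bounds the Lipschitz constant.
* **(P2)** $\Pi_L(f(a\,\cdot+b))=a\,\Pi_L(f)$ for $a>0$.
* **(P3)** $\Pi_{L+1}(g(f_1,\dots,f_m))\le\Pi_1(g)\max_i\Pi_L(f_i)$. In particular, $\Pi_{L+1}(\sin f)\le\Pi_L(f)$.

Suppose that every coordinate of $g:\mathbb R^n\to\mathbb R^n$ satisfies $\Pi_1(g_i)\le\kappa<1$. Then $g$ is a contraction, and the block $t\mapsto t-g(t)$ has an inverse $\phi_g$, characterized by
$$\phi_g(x)=x+g(\phi_g(x)).$$
The inverse is $(1-\kappa)^{-1}$-Lipschitz. Start the fixed-point iteration at $x+\phi_g(0)$ and apply (P3). For every coordinate $f$ of $\phi_g$ we obtain the classical bound
$$E_{L,M}(f)\le\frac{\kappa^{L+1}}{1-\kappa}\qquad\text{if }M\ge\frac1{1-\kappa}.\tag{1}$$

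## 4 Main results

We begin with dimension one. Our first result says that the error cannot decrease faster than doubly exponentially in the depth.

**Theorem 1.** *For every $\kappa\in(0,1)$ there is a function $g:\mathbb R\to\mathbb R$, supported in $[0,1]$, such that $\|g\|_B\le\kappa$ and*
$$E_{L,M}(\phi_g)\ge(M/\kappa)^{-C^L}\qquad\text{for all }L\ge1,\ M\ge2 .$$

The function $g$ is a sum of random lookup tables placed at separated scales. In the forward direction the tables are read in parallel. In the inverse direction the value of one table selects a row of the next, finer table. We show that each hidden layer can resolve only one of these dependencies.

The doubly exponential rate is attained for every block.

**Theorem 2.** *Let $g:\mathbb R\to\mathbb R$ satisfy $\|g\|_B\le\kappa<1$. Then*
$$E_{L,M}(\phi_g)\le M^{-(3/2)^{L-2}}\qquad\text{for all }L\ge2,\ M\ge C(1-\kappa)^{-6}.$$
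*The approximating network uses only sine neurons and skip connections.*

The proof expands $\phi_g$ in splines whose normalized coefficients are summable over the scales. The coefficients of each scale are stored in a table. One additional layer reduces the norm needed to read a table from $G$ to $CG^{2/3}$.

Let $L_\kappa(\varepsilon,M)$ be the least $L\ge1$ such that $E_{L,M}(\phi_g)\le\varepsilon$ for all univariate $g$ with $\|g\|_B\le\kappa$.

**Theorem 3.** *If $M\ge C\kappa^{-1}(1-\kappa)^{-6}$ and $0<\varepsilon\le M^{-4}$, then, with absolute implied constants,*
$$L_\kappa(\varepsilon,M)=\Theta\Big(\log\frac{\log(1/\varepsilon)}{\log M}\Big).$$

*Proof.* Put $R=\log(1/\varepsilon)/\log M\ge4$. Since $M/\kappa\le M^2$, Theorem 1 gives $2C^{L_\kappa}\ge R$. Theorem 2 gives $L_\kappa\le3+\log_{3/2}R$. ∎

Thus the depth remains of order $\log\log(1/\varepsilon)$ even if the norm may grow like $\exp((\log(1/\varepsilon))^{0.99})$.

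**Remark 1.** By (P3), a composition of $L$ Barron maps between spaces of any finite dimensions has a finite $\Pi_L$. So the inverse in Theorem 1 does not agree on $[0,1]$ with any such composition. Equivalently, an equilibrium layer with a scalar state and an arbitrarily small Barron constant can compute a function that has infinite path norm at every finite depth.

**Remark 2.** Theorem 1 holds in every dimension: take the block with $(g(t_1),0,\dots,0)$ and restrict networks to the first axis. It also covers activations whose derivative has bounded variation, such as tanh, softplus and GELU. These are mixtures of ReLUs and the identity, so their use multiplies $\Pi_L$ by a factor exponential in $L$. This only changes the constant in the theorem.

### 4.1 The case of growing dimension

The bound (1) does not depend on $n$. The next theorem shows that no bound with this property can be much better.

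**Theorem 4.** *Let $\kappa\in(0,1)$, $L\ge1$, $M\ge2$, and put $Y=M^L(2/\kappa)^{L^2}$. There are $n\le Y^C$ and a finite two-layer ReLU network $g:\mathbb R^n\to\mathbb R^n$ with $\max_i\Pi_1(g_i)\le\kappa$ such that some coordinate $f$ of $\phi_g$ satisfies*
$$E_{L,M}(f)\ge Y^{-C}.$$

Fix $\kappa$ and let $M\le\exp\sqrt{\log(1/\varepsilon)}$. Then inverting all such blocks in dimension at most $1/\varepsilon$ requires depth $\Omega(\sqrt{\log(1/\varepsilon)})$.

## 5 Conclusions

Inverting a univariate Barron block with a bounded path norm takes $\Theta(\log\log(1/\varepsilon))$ layers. No fixed depth suffices, yet the fixed-point iteration uses exponentially more layers than necessary.

Our bounds do not match in three respects. The base of the exponent is $3/2$ in Theorem 2 and a larger constant in Theorem 1. In a fixed dimension $n\ge2$, we only place the depth for Barron blocks between orders $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. For ReLU blocks in growing dimension, we place it between orders $\sqrt{\log(1/\varepsilon)}$ and $\log(1/\varepsilon)$. Our hard blocks are also obtained by the probabilistic method, and we do not know explicit ones.

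# Appendix

## A Auxiliary lemmas

Fix a smooth function $\chi$ that is supported in $(-\frac12,\frac32)$ and equals 1 on $[0,1]$. We say that $u:\mathbb R\to\mathbb R$ *stores* $a\in\mathbb R^N$ if $u=a_j$ on $[2j,2j+1]$ for every $j\in[N]$.

**Lemma 1.** *Every $a\in[-1,1]^N$ is stored by a $2N$-periodic function $u(x)=\sum_kc_ke^{i\omega_kx}$ with $\sum_k(1+|\omega_k|)|c_k|\le C\sqrt N$.*

*Proof.* Take $u(x)=\sum_{j\in\mathbb Z}a_{j\bmod N}\,\chi(x-2j)$, so that $\omega_k=\pi k/N$. Since $|u-u''|\le C$, Parseval's identity gives $\sum_k(1+\omega_k^2)^2|c_k|^2\le C$. Also $\sum_k(1+|\omega_k|)^2(1+\omega_k^2)^{-2}\le CN$. Apply the Cauchy–Schwarz inequality. ∎

The next lemma is a simple form of Kashin's representation.

**Lemma 2.** *Let $P\ge2$ be a power of two. There is a list $\mathcal V$ of $P^4$ vectors in $\{\pm1\}^P$ such that every $a\in[-1,1]^P$ can be written as*
$$a=\sqrt{3P}\operatorname*{avg}_{s\in\mathcal V}z_s\,s,\qquad|z_s|\le1 .$$

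*Proof.* Index the coordinates by $\mathbb F_P$. Let $\mathcal V$ list the vectors $((-1)^{\operatorname{Tr}q(p)})_{p}$, where $q$ runs over the polynomials of degree at most 3. The coordinates of a random $s\in\mathcal V$ are 4-wise independent uniform signs. Hence $\mathbb E\langle b,s\rangle^2=\|b\|_2^2$ and $\mathbb E\langle b,s\rangle^4\le3\|b\|_2^4$. Hölder's inequality gives $\mathbb E|\langle b,s\rangle|\ge\|b\|_2/\sqrt3$.

The left side is the support function of the compact convex set $\{\operatorname{avg}_sz_ss:|z_s|\le1\}$. This set therefore contains the Euclidean ball of radius $1/\sqrt3$, and with it the vector $a/\sqrt{3P}$. ∎

**Lemma 3.** *For $R\ge\eta>0$ there is a set $\mathcal G(R,\eta)$ of at most $(CR/\eta)^3$ 1-Lipschitz functions on $\mathbb R$ with the following property. For all $\sigma\in\mathcal A$ and $c\in\mathbb R$, the function $t\mapsto\sigma(c+t)-\sigma(c)$ is within $\eta$ of a member of $\mathcal G(R,\eta)$ on $[-R,R]$.*

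*Proof.* Include $0$ and $\pm t$. A ReLU gives $\pm((t+b)_+-b_+)$ for some $b$. On $[-R,R]$ this is $0$ or $\pm t$ unless $|b|\le R$, and for these $b$ we use a grid of mesh $\eta/2$.

A sine gives $\int_0^t\cos(ru+b)\,du$ with $b\in[0,2\pi]$. This is within $\eta$ of zero if $r\ge2/\eta$. Otherwise we use grids of mesh $\eta/R^2$ in $r$ and $\eta/(2R)$ in $b$. ∎

## B Proof of Theorem 1: a block that hides a chain of pointers

We first treat one depth and one norm budget.

**Proposition 1.** *There are absolute constants $C_0,C_1$ with the following property. Let $L\ge1$, let $K\ge C_0^L$ be a power of two, and put $W=K^{2\cdot21^L}$. There exist*

* *a function $g$ supported in $[-W/2,3W/2]$ with $\|g\|_B\le C_1/K<1$, and*
* *a finite set $X\subset[0,W]$ with $\phi_g(X)\subset[0,W]$,*

*such that no $\psi$ with $\Pi_L(\psi)\le\sqrt K$ satisfies $|\psi-\phi_g|\le1/8$ on $X$.*

*Proof.* Put $K_j=K^{21^j}$ and
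$$P_0=2,\quad Q_0=K/2,\qquad P_j=K_{j-1}^9,\quad Q_j=K_{j-1}^{12}\quad(1\le j\le L).$$
All these numbers are powers of two. We have $P_jQ_j=K_j$ and $W=K_L^2$.

Let $\eta=1/K$, $\mathbb D=\eta\mathbb Z\cap[-K_L,K_L]$ and $\mathcal G=\mathcal G(K_L,\eta)$. For a large $C_0$ we have $\log K_L\le\sqrt K\log K$ and
$$|\mathbb D|,|\mathcal G|\le2^K,\qquad2We^{-K/8}<1,\qquad5\cdot2^L\eta\sqrt K\le\tfrac18 .\tag{2}$$

**Step 1: the block.** Let $T_j:[P_j]\times[P_j]\to[P_{j-1}]$, $1\le j\le L$, be tables, to be chosen in Step 2. Let $T_0(z,y)=zy$ on $\{0,1\}^2$. Given $z_L\in[P_L]$ and digits $y_j\in[P_j]$, $0\le j\le L$, define pointers $z_{j-1}=T_j(z_j,y_j)$ for $j=L,\dots,0$. Put
$$x=z_LK_L+\sum_{j=0}^Ly_jQ_j,\qquad t=z_{-1}+\sum_{j=0}^L(z_jP_j+y_j)Q_j .\tag{3}$$
Let $X$ be the set of all such $x$. Different choices of $(z_L,y_0,\dots,y_L)$ give different integers in $[0,W)$, so $|X|\le W$. The numbers $t$ also lie in $[0,W]$.

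Rescaling Lemma 1 gives a function $g_j$ of period $P_j^2Q_j$ that is constant on each interval $(zP_j+y)Q_j+[0,Q_j/2]$, where $z,y\in[P_j]$. We take its value there to be $K_{j-1}T_j(z,y)$ for $j\ge1$, and $T_0(z,y)$ for $j=0$. These values are bounded by $A_j=K_{j-1}^2$ and $A_0=1$, respectively. So the Fourier series of $g_j$ satisfies
$$\sum_k\big(Q_j^{-1}+|\omega_k|\big)|c_k|\le CA_jP_j/Q_j .$$
Here $A_jP_j/Q_j$ equals $1/K_{j-1}$ for $j\ge1$ and $4/K$ for $j=0$.

Define $g(t)=\chi(t/W)\sum_jg_j(t)$. The cutoff turns a term $c_ke^{i\omega_kt}$ into a contribution of at most $C|c_k|(|\omega_k|+W^{-1})$ to the Barron constant. Since $W\ge Q_j$, we get $\|g\|_B\le C_1/K$.

Now fix $j$ and consider $t$ in (3). The terms of index greater than $j$ are multiples of $Q_{j+1}$, and hence of the period of $g_j$. The terms of smaller index, including $z_{-1}$, add up to at most $Q_j/2$. Indeed, their sum is at most 1 for $j=0$, and by induction at most $P_{j-1}^2Q_{j-1}\le K_{j-1}^2$ for $j\ge1$.

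Consequently $g_0(t)=z_{-1}$ and $g_j(t)=z_{j-1}K_{j-1}$ for $j\ge1$. This gives $t-g(t)=x$, that is, $\phi_g(x)=t$.

We arrange the inputs in a tree. For $0\le j\le L$ let
$$X_j=\Big\{z_LK_L+\sum_{i>j}y_iQ_i\Big\},\qquad H_j=\Big\{\sum_{i\le j}y_iQ_i\Big\}\subset[K_j].$$
Every element of $X$ is uniquely of the form $x+h$ with $x\in X_j$ and $h\in H_j$. A node $x\in X_j$ determines the pointer $z_j(x)$. For $j\ge1$ its children are the nodes $x+yQ_j\in X_{j-1}$, and
$$z_{j-1}(x+yQ_j)=T_j(z_j(x),y),\qquad y\in[P_j].\tag{4}$$
At the lowest level, (3) gives
$$\Delta_{Q_0}\phi_g(x)=Q_0+z_0(x),\qquad x\in X_0.\tag{5}$$

**Step 2: the tables.** This step does not involve any network. Put $m_j=K_{j-1}^5$, $n_0=1$ and $n_j=n_{j-1}m_j$. Then
$$n_j=(K_0\cdots K_{j-1})^5\le K_{j-1}^6 .$$
A *message of level $j$* is an array $v\in\mathbb D^{[n_j]\times H_j}$.

Let $j\ge1$. Split $[n_j]$ into consecutive blocks $I_k$, $k\in[n_{j-1}]$, each of size $m_j$. For a message $v$ of level $j$, a list $\gamma\in\mathcal G^{n_j}$ and a digit $y\in[P_j]$, define a message of level $j-1$ by
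$$U_j(v,\gamma,y)_{k,h}=\operatorname{round}\Big(\operatorname*{avg}_{i\in I_k}\big[\gamma_i(v_{i,\,yQ_j+h})-\gamma_i(v_{i,\,yQ_j})\big]\Big).$$
Here $\operatorname{round}$ is a nearest point of $\mathbb D$, with a fixed rule for ties.

To every message we assign a set of candidate pointers:
$$D_0(v)=\big\{z\in\{0,1\}:\ |\sqrt K\,v_{0,Q_0}-Q_0-z|<\tfrac12\big\},$$
$$D_j(v)=\big\{z\in[P_j]:\ \exists\gamma\in\mathcal G^{n_j}\ \ \forall y\in[P_j]\ \ \ T_j(z,y)\in D_{j-1}(U_j(v,\gamma,y))\big\}.$$
We choose $T_1,\dots,T_L$ successively so that
$$|D_j(v)|\le P_j/2\quad\text{for every message }v\text{ of level }j.\tag{6}$$

This holds for $j=0$. Suppose that it holds for $j-1$, and draw the entries of $T_j$ independently and uniformly from $[P_{j-1}]$. Fix a message $v$, a set $Z$ of $P_j/2$ rows, and a list $\gamma^z\in\mathcal G^{n_j}$ for each $z\in Z$. The probability that $T_j(z,y)\in D_{j-1}(U_j(v,\gamma^z,y))$ for all $z\in Z$ and all $y$ is at most $2^{-P_j^2/2}$.

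We have $|H_j|=P_j|H_{j-1}|\le P_jK_{j-1}$. By (2), the numbers of choices of $v$, of $Z$ and of $(\gamma^z)_{z\in Z}$ are at most
$$2^{P_jK_{j-1}^8},\qquad2^{P_j},\qquad2^{P_jK_{j-1}^7}.$$
Their product is less than $2^{P_j^2/2}$, because $P_j=K_{j-1}^9$. So some table $T_j$ satisfies (6).

**Step 3: a network produces messages.** Suppose that $\Pi_L(\psi)\le\sqrt K$ and $|\psi-\phi_g|\le1/8$ on $X$. Put $f^0_0=\psi/\sqrt K\in\mathcal N_L$.

For $j=1,\dots,L$ we select functions $f_i^j\in\mathcal N_{L-j}$ and activations $\sigma_i^j\in\mathcal A$, $i\in[n_j]$, such that
$$\Big|\Delta_hf_k^{j-1}(x)-\operatorname*{avg}_{i\in I_k}\Delta_h(\sigma_i^j\circ f_i^j)(x)\Big|\le\eta\tag{7}$$
for all $k\in[n_{j-1}]$, $x\in X_{j-1}$ and $h\in H_{j-1}$.

To do this for a given $k$, approximate $f_k^{j-1}$ within $\eta/4$ on $X$ by a finite sum as in Definition 1. Draw $m_j$ of its neurons independently, with probabilities $a_i$. The increments of the neurons in (7) are bounded by $K_{j-1}$. By Hoeffding's inequality, the sampling error at a given pair $(x,h)$ exceeds $\eta/2$ with probability at most
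$$2\exp\big(-m_j\eta^2/(8K_{j-1}^2)\big)\le2e^{-K/8}.$$
There are $|X|\le W$ pairs, so by (2) some sample satisfies (7).

Next, going down from level $L$, we assign to each node $x\in X_j$ a message $v^j(x)$ with
$$|v^j(x)_{i,h}-\Delta_hf_i^j(x)|\le e_j:=(5\cdot2^{L-j}-4)\eta\qquad(i\in[n_j],\ h\in H_j).\tag{8}$$
The functions $f_i^L$ are affine, so their increments do not depend on $x$. Rounding these increments gives *one message $v^L$ shared by all nodes of $X_L$*.

Suppose that $v^j(x)$ is defined and $j\ge1$. By Lemma 3, choose $\gamma_i^x\in\mathcal G$ within $\eta$ of
$$\tilde\sigma_i(u)=\sigma_i^j(f_i^j(x)+u)-\sigma_i^j(f_i^j(x))\qquad\text{on }[-K_L,K_L].$$
We use the same list $\gamma^x$ for all children of $x$, and set
$$v^{j-1}(x+yQ_j)=U_j(v^j(x),\gamma^x,y).$$
For $h\in H_{j-1}$ we have the identity
$$\Delta_h(\sigma_i^j\circ f_i^j)(x+yQ_j)=\tilde\sigma_i\big(\Delta_{yQ_j+h}f_i^j(x)\big)-\tilde\sigma_i\big(\Delta_{yQ_j}f_i^j(x)\big).$$
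Both arguments lie in $[-K_L,K_L]$. Replacing $\tilde\sigma_i$ by $\gamma_i^x$, and the arguments by entries of $v^j(x)$, costs at most $2(\eta+e_j)$. Inequality (7) costs another $\eta$. Rounding costs at most $\eta$, since the true increment lies in $[-K_L,K_L]$. The total is $2e_j+4\eta=e_{j-1}$, which proves (8).

**Step 4: the contradiction.** We claim that $z_j(x)\in D_j(v^j(x))$ for all $x\in X_j$. For $j=0$, relations (2), (5) and (8) give
$$|\sqrt K\,v^0(x)_{0,Q_0}-Q_0-z_0(x)|\le\sqrt K\,e_0+\tfrac14<\tfrac12 .$$
If the claim holds for all children of $x\in X_j$, then (4) shows that it holds for $x$, with $\gamma^x$ as the witness.

At level $L$ all nodes share the message $v^L$, while $z_L$ takes every value in $[P_L]$. Hence $D_L(v^L)=[P_L]$, contrary to (6). ∎

*Proof of Theorem 1.* Let $C_2\ge C_0$ be a large absolute constant. Consider all pairs $(L,K)$ in which $K\ge C_2^L/\kappa$ is a power of two. The sum of $1/K$ over these pairs is at most $2\kappa/(C_2-1)$. For a large $C_2$ this gives $\sum C_1/K\le\kappa$, and it lets us choose non-overlapping intervals $I_{L,K}\subset[0,1]$ of length $1/K$.

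Let $g_{L,K}$ be given by Proposition 1, and put $\lambda=1/(2WK)$. Choose $b$ so that the function $\lambda g_{L,K}((t-b)/\lambda)$ is supported in $I_{L,K}$. This rescaling preserves the Barron constant. Let $g$ be the sum of the rescaled functions over all pairs. Then $\|g\|_B\le\kappa$. Since the intervals do not overlap,
$$\phi_g(b+\lambda x)=b+\lambda\phi_{g_{L,K}}(x)\qquad(x\in X).$$
By (P2) and Proposition 1, $E_{L,M}(\phi_g)\ge\lambda/8$ whenever $M\le\sqrt K$.

Given $L\ge1$ and $M\ge2$, take the least power of two $K\ge\max(M^2,C_2^L/\kappa)$. Then $K\le(M/\kappa)^{CL}$. With a larger constant $C$ we obtain
$$\lambda/8=\tfrac1{16}K^{-2\cdot21^L-1}\ge(M/\kappa)^{-C^L}.\qquad∎$$

## C Proof of Theorem 2: lookup tables with a small path norm

All networks in this section use only sine and identity neurons.

**Lemma 4.** *There is an absolute constant $C_3\ge1$ such that, for all $L,N\ge1$, every $a\in[-1,1]^N$ is stored by a function $u$ with*
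$$\Pi_L(u)\le G_L(N):=C_3N^{\frac12(2/3)^{L-1}}.$$

*Proof.* For $L=1$ use Lemma 1. Assume the statement for $L$, write $G=G_L(N)$, and take a power of two $P\ge2$ with $G^{2/3}\le P\le2G^{2/3}$.

Pad $a$ with zeros and split it into blocks of length $P$, indexed by $w=0,1,\dots$. By Lemma 2,
$$a_{wP+p}=\sqrt{3P}\operatorname*{avg}_{s\in\mathcal V}z_{w,s}\,s_p,\qquad|z_{w,s}|\le1,\quad p\in[P].$$
For each $s\in\mathcal V$ and each parity $e\in\{0,1\}$ we define two phases.

* The phase $\theta_{s,e}$ equals $\arcsin z_{w,s}$ on $[2wP,2(w+1)P]$ for every block $w\equiv e\pmod2$. There are at most $N$ such intervals, and their lengths and gaps all equal $2P$. By the induction hypothesis and (P2), we can take $\Pi_L(\theta_{s,e})\le\frac\pi2\cdot\frac G{2P}\le G/P$.
* The phase $\tau_{s,e}$ is $4P$-periodic. On $[2j,2j+1]$, where $j=wP+p$, it equals $\arccos s_p$ if $w\equiv e\pmod 2$ and $\pi/2$ otherwise. By Lemma 1, we can take $\Pi_1(\tau_{s,e})\le C\sqrt P$.

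The function
$$u=\sqrt{3P}\sum_{e=0}^1\operatorname*{avg}_{s\in\mathcal V}\ \sin\theta_{s,e}\cos\tau_{s,e}$$
stores $a$. Since $2\sin\theta\cos\tau=\sin(\theta+\tau)+\sin(\theta-\tau)$, properties (P1) and (P3) give
$$\Pi_{L+1}(u)\le2\sqrt{3P}\,\big(G/P+C\sqrt P\big)\le C_4G^{2/3}.$$
The constant $C_4$ does not depend on $C_3$. Choosing $C_3\ge C_4^3$ closes the induction. ∎

Let $\beta$ be the centered cubic B-spline. It is nonnegative and supported in $[-2,2]$, and its integer translates sum to one. It satisfies $|\widehat\beta(\omega)|\le C(1+|\omega|)^{-4}$ and
$$\beta(x)=\frac18\sum_{i=-2}^2\binom4{i+2}\beta(2x-i).\tag{9}$$

**Lemma 5.** *Let $N\ge2$ and $|a_l|\le1$. On $[0,N]$, the spline $\sum_la_l\beta(x-l)$ agrees with a function $u$ such that $\Pi_{L+1}(u)\le CG_L(N)$.*

*Proof.* Only the indices $-1\le l\le N+1$ matter. Split them into residue classes modulo 8. Within a class there are at most $N$ supports $[l-2,l+2]$, and their lengths and gaps all equal 4. Lemma 4 gives a function $\theta$ that equals $\arcsin a_l$ on each of these supports and has $\Pi_L(\theta)\le G_L(N)$.

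Let $q(x)=\sum_kc_ke^{i\omega_kx}$ be the sum of $\beta(x-l)$ over the whole residue class. It is real and 8-periodic, and $\sum_k(1+|\omega_k|)|c_k|\le C$. On $[0,N]$ the contribution of the class to the spline is
$$q(x)\sin\theta(x)=\sum_k|c_k|\sin\big(\theta(x)+\omega_kx+\arg c_k\big).$$
Its path norm at depth $L+1$ is at most $\sum_k|c_k|(G_L(N)+|\omega_k|)\le CG_L(N)$. ∎

From now on, write $\phi=\phi_g$, $\Lambda=(1-\kappa)^{-1}$ and
$$\Omega(h)=\sup_x|\phi(x+h)-2\phi(x)+\phi(x-h)| .$$

**Lemma 6.** $\sum_{k\ge0}2^k\,\Omega(2^{-k})\le8\Lambda^2$.

*Proof.* Choose a measure $\nu$ that represents $g$ and satisfies $\int|\omega|\,d\nu\le1$. Write $\phi(x\pm h)=\bar t\pm\delta$, where $|\delta|\le\Lambda h$. The second difference of $\phi$ at $x$ is $d=2(\bar t-\phi(x))$. The equation $\phi(x)=x+g(\phi(x))$ gives
$$d=\big[g(\bar t+\delta)-2g(\bar t)+g(\bar t-\delta)\big]+2\big[g(\bar t)-g(\phi(x))\big].$$
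In absolute value, the first term is at most $\int\min(4,\omega^2\delta^2)\,d\nu$ and the second is at most $\kappa|d|$. Hence
$$\Omega(h)\le\Lambda\int\min(4,\Lambda^2\omega^2h^2)\,d\nu .$$
For $a\ge0$, splitting the sum at $2^k=a/2$ shows that $\sum_k2^k\min(4,a^24^{-k})\le8a$. Apply this with $a=\Lambda|\omega|$ and integrate. ∎

*Proof of Theorem 2.* Put $\phi_k(x)=\sum_j\phi(j2^{-k})\beta(2^kx-j)$. Then $|\phi-\phi_k|\le2\Lambda2^{-k}$. On $[0,1]$ we have
$$\phi_0(x)=\phi(0)+\sum_{j=-1}^2(\phi(j)-\phi(0))\beta(x-j),$$
and the right side has Barron constant at most $C\Lambda$.

By (9), $\phi_{k+1}-\phi_k=\sum_la_l\beta(2^{k+1}x-l)$, where, with $f_r=\phi(r2^{-k})$,
$$a_{2j}=-\tfrac18(f_{j-1}-2f_j+f_{j+1}),\qquad a_{2j+1}=-\tfrac12(f_j-2f_{j+1/2}+f_{j+1}).$$
Thus $|a_l|\le\Omega(2^{-k})+\Omega(2^{-k-1})$.

Apply Lemma 5 and (P2) to each difference with $k<J$, and sum using Lemma 6. We find that $\phi_J$ agrees on $[0,1]$ with a function $\psi$ such that
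$$\Pi_L(\psi)\le C\Lambda+C\sum_{k<J}2^{k+1}\big(\Omega(2^{-k})+\Omega(2^{-k-1})\big)G_{L-1}(2^J)\le C\Lambda^2G_{L-1}(2^J).$$

Put $p=2(3/2)^{L-2}$. Rounding up to a power of two, we obtain for every real $N\ge1$ an error of at most $2\Lambda/N$ with a path norm of at most $C_5\Lambda^2N^{1/p}$, where $C_5\ge1$. Take $N=(M/(C_5\Lambda^2))^p$. If $M\ge(2C_5\Lambda^3)^2$, then
$$E_{L,M}(\phi)\le(2C_5\Lambda^3/M)^p\le M^{-p/2}.\qquad∎$$

## D Proof of Theorem 4: the case of growing dimension

Put $D=L+2$. Let $P$ be the least power of two with $P\ge(M(2/\kappa)^L)^{C_6}$, where $C_6$ is a large absolute constant. Put $B=4\sqrt{3P}/\kappa$ and $N=P^D$, and note that $1\le B\le P$. Let $\mathcal V$ be the list from Lemma 2.

**Step 1: the inverse can output any table of signs.** Fix $\xi:[P]^D\to\{\pm1\}$. For each word $\mathbf s\in\mathcal V^j$, $0\le j\le D$, we define a function $Z_{\mathbf s}(y_{j+1},\dots,y_D)$ with values in $[-1,1]$. Start with $Z_\emptyset=\xi$. For $\mathbf s\in\mathcal V^{j-1}$, Lemma 2 provides functions $Z_{\mathbf ss}$, $s\in\mathcal V$, such that
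$$Z_{\mathbf s}(y_j,\dots,y_D)=\sqrt{3P}\operatorname*{avg}_{s\in\mathcal V}Z_{\mathbf ss}(y_{j+1},\dots,y_D)\,s_{y_j}.$$
For words of length $D$ these functions are constants.

The space $\mathbb R^n$ has a coordinate $t_{\mathbf s}$ for every word, and a coordinate $u_{j,s}$ for every $1\le j\le D$ and $s\in\mathcal V$. Thus $n\le P^{5D}$. The $u$-coordinates of $g$ are zero, and its other coordinates are
$$g_{\mathbf s}=B^DZ_{\mathbf s}\qquad(\mathbf s\in\mathcal V^D),$$
$$g_{\mathbf s}=\frac\kappa4\operatorname*{avg}_{s\in\mathcal V}\big(|t_{\mathbf ss}+u_{j,s}-B^j|-B^j\big)\qquad(\mathbf s\in\mathcal V^{j-1},\ 1\le j\le D).$$
Each coordinate is a two-layer ReLU network with path norm at most $\kappa$.

For $y\in[P]^D$, let $x(y)$ be the point with coordinates $t_{\mathbf s}=0$ and $u_{j,s}=B^j(1+s_{y_j})$. These points do not depend on $\xi$. We have $|z+\epsilon|-1=z\epsilon$ whenever $|z|\le1$ and $\epsilon=\pm1$. Substitution in the fixed-point equation therefore shows that $\phi_g(x(y))$ has the same $u$-coordinates as $x(y)$, and that its other coordinates are $t_{\mathbf s}=B^jZ_{\mathbf s}$ for $\mathbf s\in\mathcal V^j$. In particular, $t_\emptyset=\xi(y)$.

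**Step 2: increments of networks have a small Rademacher complexity.** We write $f(y)$ for $f(x(y))$. Let $\pi_j$ replace the first $j$ digits of $y$ by zeros, so that $\|x(y)-x(\pi_jy)\|_\infty\le2B^j$. For a uniformly random $\xi$, put
$$r_k(j)=\mathbb E\sup_{f\in\mathcal N_k}\frac1N\sum_y\xi(y)\big(f(y)-f(\pi_jy)\big).$$
Let
$$\eta=P^{-1/2},\qquad\mathcal G=\mathcal G(2B^D,\eta),\qquad\ell=\max(\ln|\mathcal G|,\ln2n),\qquad\delta=(7/\kappa)^DP^{-1/2}.$$
Then $1\le\ell\le CL\ln P$ and $\eta\le\delta$. Also $B^jP^{-(j+1)/2}\le\delta$ for $j\le D$.

For $k=0$ the supremum is a maximum over $2n$ signed coordinates. So (F2) gives
$$r_0(j)\le2B^j\sqrt{2\ell/N}\le3\delta\sqrt\ell\qquad(1\le j<D).$$
We claim that
$$r_{k+1}(j)\le2r_k(j+1)+r_k(j)+5\delta\sqrt\ell\qquad(1\le j<D).\tag{10}$$

By convexity, the supremum in $r_{k+1}(j)$ may be taken over single neurons $\sigma\circ f$ with $f\in\mathcal N_k$. Put
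$$d_f(y)=f(y)-f(\pi_{j+1}y),\qquad d'_f(y)=f(\pi_jy)-f(\pi_{j+1}y).$$
Apply Lemma 3 with $c=f(\pi_{j+1}y)$. The increment $\sigma(f(y))-\sigma(f(\pi_jy))$ is then within $2\eta$ of $\gamma_y(d_f(y))-\gamma_y(d'_f(y))$, where $\gamma_y\in\mathcal G$ depends on $y$ only through $\pi_{j+1}y$. There are $|\mathcal G|^{N/P^{j+1}}$ such assignments $\gamma$. For each of them, let
$$S_\gamma=\sup_{f\in\mathcal N_k}\frac1N\sum_y\xi(y)\big[\gamma_y(d_f(y))-\gamma_y(d'_f(y))\big].$$

We have $d'_f(y)=d_f(y)-(f(y)-f(\pi_jy))$. Applying (F1) to the two terms separately gives $\mathbb ES_\gamma\le2r_k(j+1)+r_k(j)$. Each bracket is at most $|d_f(y)-d'_f(y)|\le2B^j$ in absolute value. By (F2), maximizing over $\gamma$ adds at most
$$2B^j\sqrt{2\ell/P^{j+1}}\le3\delta\sqrt\ell .$$
Together with $2\eta\le2\delta\sqrt\ell$, this proves (10).

Induction on $k$ now gives $r_k(j)\le5\cdot4^k\delta\sqrt\ell$ for $1\le j\le L+1-k$. For a large $C_6$ it follows that
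$$M\,r_L(1)\le CM4^L(7/\kappa)^{L+2}\sqrt{L\ln P/P}<\tfrac14 .\tag{11}$$

**Step 3: a hard table.** Suppose that for every $\xi$ some $\psi$ with $\Pi_L(\psi)\le M$ satisfies $|\psi(y)-\xi(y)|\le1/8$ for all $y$. Then
$$M\,r_L(1)\ge\mathbb E\,\frac1N\sum_y\xi(y)\big(\xi(y)-\xi(\pi_1y)\big)-\frac14=1-\frac1P-\frac14\ge\frac14,$$
contrary to (11). Fix a table $\xi$ for which no such $\psi$ exists.

Finally, replace $g$ by $\lambda g(\cdot/\lambda)$ with $\lambda=1/(2B^D)$. By (P2) this preserves path norms, and the rescaled inputs $\lambda x(y)$ lie in $[0,1]^n$. The coordinate $f=t_\emptyset$ of the inverse then satisfies
$$E_{L,M}(f)\ge\lambda/8\ge\tfrac1{16}P^{-(L+2)}.$$
Both $16P^{L+2}$ and $n\le P^{5(L+2)}$ are at most $Y^C$. ∎
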